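# INDEPENDENCE AND WITHIN-CLASS VARIANCE: MACQUEEN'S CONJECTURE AND THE SCRAMBLED DIMENSION TEST

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The object of this paper is to decide when independence makes an $N$-dimensional population hardest to partition. For a probability measure $p$ on $\mathbb R^N$, $N\ge2$, let $V_k(p)$ be the least within-class variance attainable by a partition into $k$ sets, and let $p_0$ be the product of the one-dimensional marginals of $p$. In the paper which named the $k$-means, MacQueen ([8], section 3.4) conjectured that

$$V_k(p)\le V_k(p_0), \tag{1.1}$$

at least for a wide class of distributions. The conjecture was offered in support of a test of independence: permute each coordinate of a sample at random, and see whether the within-class variance goes up. The power of this test was also left open.

There is one situation in which (1.1) is obvious. If the best $k$ centers for $p_0$ form a Cartesian grid, the cost of using them depends only on the marginals. Our main result is a converse. Suppose the marginals have finite variances and positive, locally Lipschitz densities on intervals, and that either $N=2$ or none of the intervals is bounded. Then, for each $k$, *inequality (1.1) holds for all $p$ with these marginals if and only if some grid is optimal for $p_0$.*

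It follows that for every such choice of marginals having a moment of order above two, the conjecture fails for all but finitely many $k$. For standard normal marginals it fails for every $k\ge3$, except possibly when $N=2$ and $k=4$. For uniform marginals on the unit square it fails for every $k$ outside $\{1,2,4,9\}$.

Much of MacQueen's idea can nevertheless be saved. For marginals with densities and a moment of order above two, (1.1) holds in the limit $k\to\infty$ exactly when all the marginals but at most one are uniform. The same condition decides whether the test detects every kind of dependence, provided it uses optimal partitions and $k$ tends to infinity more slowly than the sample size. Applied to ranks, this version of the test is consistent against every dependent distribution.

Section 2.1 states the results on the conjecture, and section 2.2 proves them. Section 3 treats normal marginals, uniform marginals, and the test. Section 4 describes some other spaces, in which the conjecture is true for every $k$.

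The asymptotic theory growing out of [8] has been concerned mainly with convergence; see Pollard [10] and Dasgupta, Mahajan, and So [4]. The closest earlier work on (1.1) is in information theory. For Shannon's rate-distortion function, where mutual information replaces $\log k$, the analogue of (1.1) is classical (see Wyner and Ziv [15]). For a fixed $p$, the limit of $V_k(p_0)/V_k(p)$ follows from the formula of Zador [16] and Bucklew and Wise [3], and is the "memory advantage" of Lookabaugh and Gray [7]. Its logarithm is proportional to a difference of Rényi entropies. Since these are not subadditive (see Aczél, Forte, and Ng [1]), counterexamples for some marginals and large $k$ are implicit in that literature. Such reasoning decides nothing at a given $k$, and for uniform marginals it supports the conjecture. We know of no earlier criterion for (1.1) at fixed $k$.

Consistent rank tests of independence go back at least to Blum, Kiefer, and Rosenblatt [2]. The idea of measuring dependence by applying a Euclidean optimization functional to ranks is found in Póczos, Kirshner, and Szepesvári [9], who use spanning trees and related graphs.

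## 2. Fixed marginals; exact and asymptotic behavior

**2.1. Preliminaries.** Fix probability measures $\mu_1,\dots,\mu_N$ on the line, with finite variances. Let $\mathcal P$ be the class of measures on $\mathbb R^N$ with these marginals, and let $p_0$ be their product. A *$k$-point* is a tuple $x=(x_1,\dots,x_k)$ of points of $\mathbb R^N$, called its *centers*. For a finite measure $p$ put

$$d_x(z)=\min_j|z-x_j|,\qquad W(x,p)=\int d_x^2\,dp,\qquad V_k(p)=\inf_xW(x,p). \tag{2.1}$$

We call $x$ *optimal* if $W(x,p_0)=V_k(p_0)$. We call it a *grid* if its centers make up a set $A_1\times\dots\times A_N$. The following assumptions will be invoked as needed.

(i) Each $\mu_i$ has a density $f_i$ which is positive and locally Lipschitz on an open interval $I_i$, and zero elsewhere.

(ii) Either $N=2$, or none of the $I_i$ is bounded.

(iii) Each $\mu_i$ has a density $f_i$ and a finite moment of order $2+\eta$, for some $\eta>0$.

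Write $f_0$ for the density of $p_0$, and $I=I_1\times\dots\times I_N$.

**THEOREM 1.** *Assume (i) and (ii). Then $V_k(p)\le V_k(p_0)$ for all $p\in\mathcal P$ if and only if some optimal $k$-point is a grid.*

*Moreover, given finitely many values of $k$ for which no grid is optimal, there is an $h\in C_c^\infty(I)$ such that, for all small $\varepsilon>0$, the function $f_0+\varepsilon h$ is the density of a $p\in\mathcal P$ with $V_k(p)>V_k(p_0)$ at each of these values.*

*Assumption (ii) may be omitted if there are only countably many optimal $k$-points for the values of $k$ concerned.*

**THEOREM 2.** *Under (iii), a grid is optimal for only finitely many $k$. Hence, under (i), (ii), and (iii), the conjecture fails for every sufficiently large $k$.*

We shall use two known facts about large $k$. Put $\alpha=N/(N+2)$, and let $Z(\nu)=(\int f^\alpha dz)^{1/\alpha}$, where $f$ is the density of the absolutely continuous part of $\nu$. If $\nu$ is a finite measure with a moment of order $2+\eta$, then $Z(\nu)<\infty$ and

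$$\lim_{k\to\infty}k^{2/N}V_k(\nu)=C_NZ(\nu), \tag{2.2}$$

$$k^{2/N}V_k(\nu)\le K\int(1+|z|^{2+\eta})\,d\nu\qquad(k\ge K). \tag{2.3}$$

Here $K$ depends only on $N$ and $\eta$, and $C_N>0$ only on $N$, with $C_1=1/12$ and $C_2=5/(18\sqrt3)$. See Graf and Luschgy [5], theorem 6.2, corollary 6.7, and section 8.

Under (iii), therefore, $V_k(p)/V_k(p_0)$ tends to $\rho(p)=Z(p)/Z(p_0)$ for each $p\in\mathcal P$. We call $\mu_i$ *uniform* if it is normalized Lebesgue measure on some set, not necessarily an interval.

**THEOREM 3.** *Under (iii),*

$$\lim_{k\to\infty}\ \sup_{p\in\mathcal P}\frac{V_k(p)}{V_k(p_0)}=\max_{p\in\mathcal P}\rho(p). \tag{2.4}$$

*If at most one marginal is not uniform, the limit is $1$, and $\rho(p)<1$ for every $p\ne p_0$ in $\mathcal P$. Otherwise the limit exceeds $1$.*

**2.2. Proofs.** If $x$ is a grid, then $d_x(z)^2=\sum_i\operatorname{dist}(z_i,A_i)^2$, so $W(x,p)$ is the same for all $p\in\mathcal P$. An optimal grid therefore gives $V_k(p)\le W(x,p)=V_k(p_0)$.

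The converse takes three lemmas. The first reduces it to a statement about mixtures of optimal $k$-points. The second shows that the members of such a mixture look like grids near one corner of $I$. The third carries this structure across $I$.

Assume (i), fix finitely many values of $k$, and let $\mathcal O$ be the set of optimal $k$-points for these values. It is known ([5], section 4) that optimal $k$-points exist and that $V_k(p_0)$ is strictly decreasing in $k$. The centers of an optimal $k$-point are distinct. It is also *unbiased*: each center is the conditional mean of $p_0$ on its cell in the minimum distance partition.

A minimizing sequence for $W(\cdot,p_0)$ is bounded, since otherwise Fatou's lemma would show that fewer than $k$ centers do as well as $k$. Its limit points are optimal, by continuity of $W$. In particular $\mathcal O$ is compact. The centers, being conditional means, lie in the open set $I$. So there are a number $\gamma>0$ and a compact box $R\subset I$ such that, for every $x\in\mathcal O$, the centers are at least $4\gamma$ apart and the balls of radius $2\gamma$ about them lie in $R$. The probabilities of the cells are then bounded away from zero.

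It is convenient to work with the convex function

$$\Phi_x(z)=\tfrac12\big(|z|^2-d_x(z)^2\big)=\max_j\big(z\cdot x_j-\tfrac12|x_j|^2\big).$$

Its gradient is almost everywhere the center nearest to $z$. Thus, in the sense of distributions,

$$\partial_i\partial_l\Phi_x=e_ie_l\,\sigma_x. \tag{2.5}$$

Here $\sigma_x$ is a measure on the faces of the partition. On the face between $x_j$ and $x_{j'}$ it equals $|x_j-x_{j'}|$ times surface area, and $e=(e_1,\dots,e_N)$ is the unit normal to that face.

**LEMMA 1.** *Either there is a function $h$ as described in theorem 1, or there is a probability measure $\pi$ on $\mathcal O$ such that*

$$\Phi(z):=\int\Phi_x(z)\,d\pi(x)=\sum_{i=1}^N\phi_i(z_i),\qquad z\in I, \tag{2.6}$$

*for some convex functions $\phi_i$.*

PROOF. This is a duality argument of the kind usual in marginal problems (compare [6]). Let $\mathcal H$ be the linear span of the functions $\partial_i\partial_l\varphi$, where $i\ne l$ and $\varphi\in C_c^\infty(I)$. All one-dimensional marginals of any $h\in\mathcal H$ vanish. Put $L_h(x)=\int h\,d_x^2\,dz$, which is continuous in $x$.

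Suppose that $L_h>0$ throughout $\mathcal O$ for some $h\in\mathcal H$. Since $h/f_0$ is bounded, $f_0+\varepsilon h$ is the density of some $p_\varepsilon\in\mathcal P$ when $\varepsilon$ is small, and $W(x,p_\varepsilon)/W(x,p_0)\to1$ uniformly in $x$. Minimizers $x^\varepsilon$ for $p_\varepsilon$ are therefore minimizing for $p_0$ as $\varepsilon\to0$, and they approach $\mathcal O$. For small $\varepsilon>0$ it follows that

$$V_k(p_\varepsilon)=W(x^\varepsilon,p_0)+\varepsilon L_h(x^\varepsilon)>V_k(p_0).$$

Otherwise the subspace $\{L_h:h\in\mathcal H\}$ of $C(\mathcal O)$ misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems it is annihilated by a probability measure $\pi$. All mixed second derivatives of $\Phi$ then vanish on the box $I$, which gives (2.6). ∎

The difficulty is that $\pi$ may be continuous, so that oblique faces belonging to different $x$ could cancel when (2.5) is averaged. Near a corner they cannot.

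**LEMMA 2.** *Assume (ii) and (2.6). After reversing some of the axes if necessary, there are nonempty open initial segments $J_i$ of the intervals $I_i$ with this property: for $\pi$-almost every $x$ and every $i$, the function $\partial_i\Phi_x$ is constant on the slab $\{z\in I:z_i\in J_i\}$.*

PROOF. A point $z$ on a face satisfies $e\cdot(m-z)=0$, where $m\in R$ is the midpoint of the two centers.

If $N=2$, let $J_i$ be the part of $I_i$ to the left of the $i$-th side of $R$. For $z\in J=J_1\times J_2$, both coordinates of $m-z$ are positive. Hence $e_1e_2<0$ on every face in $J$.

If no $I_i$ is bounded, we may suppose them all unbounded to the left. Let $M=\max_R|m|$, $J_i=(-\infty,-M)$, and $J=\prod J_i$. On every face in $J$,

$$\sum_{i\ne l}z_iz_le_ie_l=(e\cdot m)^2-\sum_iz_i^2e_i^2<0.$$

By (2.6), the $\pi$-average of $e_ie_l\sigma_x$ is zero on $I$ when $i\ne l$. In both cases, therefore, $\sigma_x(J)=0$ for almost every $x$. So $\Phi$ is affine on $J$, and each $\phi_i$ is affine on $J_i$.

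Using (2.6) again, we see that the average of $e_i^2\sigma_x$ vanishes on the whole $i$-th slab. Hence $e_i\sigma_x=0$ there for almost every $x$, and by (2.5) the gradient of $\partial_i\Phi_x$ vanishes on the slab. ∎

From now on consider only those $x\in\mathcal O$ which have the property in lemma 2. Write $z=(s,w)$, with $s\in I_1$ and $w\in I'=I_2\times\dots\times I_N$. Let $F$ be the distribution function of $\mu_1$, and let $\mu'$ be the product of the other marginals. Let $q(s,w)=\partial_1\Phi_x$ be the first coordinate of the nearest center. It is nondecreasing in $s$.

For $w\in J_2\times\dots\times J_N$, the remaining coordinates of the nearest center form a constant vector $y_0$. For such $w$ we consequently have $q(s,w)=r(s)$, where $r(s)$ is the element nearest to $s$ in the set $\{c:(c,y_0)\text{ is a center}\}$. We take $r$ to be left continuous.

Say that $x$ is *layered up to $a$* if $q(s,w)=r(s)$ for almost all $(s,w)\in I$ with $s<a$. For $a<b$ in $I_1$, put

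$$\psi(s)=\big(F(b)-F(s)\big)_+^2,\qquad T(x)=\int_{I'}\int_a^b\big[q(s,w)-r(s)\big]\,|\psi'(s)|\,ds\,d\mu'(w). \tag{2.7}$$

**LEMMA 3.** *For each $a\in I_1$ there is a $b>a$ in $I_1$ with this property: if $x$ is layered up to $a$, then $T(x)\ge0$, with equality only if $x$ is layered up to $b$.*

PROOF. Take $b-a<\gamma$. The letter $K$ will denote positive constants which do not depend on $x$ or $b$.

Let $c=r(a)$. By monotonicity, $q\ge c$ for $s>a$. If $r=c$ throughout $(a,b)$, the assertion is immediate. We may thus suppose that $r$ jumps at some $t\in[a,b)$ from $c$ to $c+\Delta$, where $\Delta=2(t-c)\ge4\gamma$. This is its only jump in $[a,b)$. Also $a>c+\gamma$, and $[a,t+\gamma]$ lies in the first side of $R$. Let $t_-<c$ be the left end of the interval $\{s\in I_1:r(s)=c\}$.

*The layer at $c$.* Let $Y=\{y:(c,y)\text{ is a center}\}$, and let $S_y$ be the set of points of $I'$ whose nearest point in $Y$ is $y$. Write the centers lying further to the right as $v=(c+\Delta_v,v')$, with $\Delta_v>0$. One of these is nearer to $(s,w)$ than all the $(c,y)$ exactly when $s$ exceeds

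$$g(w)=\min_v\Big[c+\frac{\Delta_v}2+\frac{|w-v'|^2-\operatorname{dist}(w,Y)^2}{2\Delta_v}\Big]. \tag{2.8}$$

The function $g$ is continuous. On each $S_y$ it is a minimum of affine functions, hence concave. Since $x$ is layered up to $a$, we have $g\ge a$ on $I'$. Moreover, up to a $p_0$-null set, the cell of $(c,y)$ is $\{t_-<s<g(w),\ w\in S_y\}$.

Put $H(s)=\int_{t_-}^s(u-c)\,d\mu_1(u)$ and $\omega(s)=F(s)-F(t_-)$. Unbiasedness says that, for every $y\in Y$,

$$\int_{S_y}H(g)\,d\mu'=0,\qquad \int_{S_y}(w-y)\,\omega(g)\,d\mu'=0. \tag{2.9}$$

Taking $v=(c+\Delta,y_0)$ in (2.8) shows that $a\le g\le t$ on $S_{y_0}$. As $H$ is nondecreasing to the right of $c$, the first equation in (2.9) gives a $\tau\in[a,t]$ with $H(\tau)=0$. We measure the departure of the layer from flatness by

$$D=F(t)-F(\tau)+\int\xi^2\,d\mu',\qquad\text{where }\ \xi(w)=F(g(w))-F(\tau).$$

*The gain from convexity.* We have $H(g)=\int_\tau^g(u-c)\,d\mu_1\ge(\tau-c)\xi$. So (2.9) yields $\int\xi\,d\mu'\le0$. Let $\ell=F(b)-F(\tau)$, which lies in $(0,1)$. For $|\xi|\le1$,

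$$(\ell-\xi)_+^2\ge\ell^2-2\ell\xi+\ell\xi^2.$$

This is clear if $\xi\le\ell$, and the right side is nonpositive if $\xi\ge\ell$. Also $\psi(t)\le\ell\,[\ell-F(t)+F(\tau)]$. Together these give

$$\int\psi(g)\,d\mu'-\psi(t)\ge\ell D. \tag{2.10}$$

*The boundary opposite a center.* We next show that

$$g(y)\ge t-KD,\qquad y\in Y. \tag{2.11}$$

Note that $H'(\tau)=(\tau-c)f_1(\tau)\ge1/K$. For all $s\ge a$,

$$s-\tau\ge\frac{H(s)}{H'(\tau)}-K\big(F(s)-F(\tau)\big)^2.$$

For $s\le t+\gamma$ this follows from Taylor's formula, because $f_1$ is Lipschitz and bounded below on the first side of $R$. For larger $s$ it holds because $H(s)\le K$ and $F(s)-F(\tau)\ge1/K$.

Put $s=g(w)$ and use (2.9) to obtain $\int_{S_y}(g-\tau)\,d\mu'\ge-KD$. Since $\omega$ is nondecreasing, $(g-\tau)\omega(g)\ge(g-\tau)\omega(\tau)$. Therefore

$$\int_{S_y}(g-\tau)\,\omega(g)\,d\mu'\ge-KD.$$

The measure $\omega(g)\,d\mu'$ on $S_y$ has mean $y$, by (2.9). Its mass is the probability of a cell, hence at least $1/K$. Jensen's inequality for the concave function $g$ now gives $g(y)\ge\tau-KD$. As $t-\tau\le KD$, this proves (2.11).

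*The distance to the next layer.* Let $v$ be a center for which $\Delta_v$ takes its least value $\Delta_*$, so that $\Delta_*\le\Delta$. We claim that, if $b-a$ is small enough,

$$\Delta_*\ge2\gamma,\qquad \Delta-\Delta_*\le KD. \tag{2.12}$$

Let $y\in Y$ be nearest to $v'$, and put $\lambda=|v'-y|$. By (2.8),

$$a\le g(v')\le c+\frac{\Delta_*}2-\frac{\lambda^2}{2\Delta_*}.$$

Thus $\Delta_*\ge2(a-c)\ge2\gamma$ and $\lambda^2\le2\Delta_*(t-a)\le K(b-a)$. We choose $b$ so that this forces $\lambda\le\gamma$. For $w\in S_y$, (2.8) gives

$$g(w)\le c+\frac{\Delta_*}2+\frac{\lambda^2-2(w-y)\cdot(v'-y)}{2\Delta_*}. \tag{2.13}$$

Consider the points $w$ with $|w-y|<2\gamma$ and $(w-y)\cdot(v'-y)\ge\gamma\lambda$. They lie in $S_y$ and have $\mu'$-measure at least $1/K$. At each of them $g(w)\le t-\gamma\lambda/(2\Delta_*)$, whence

$$\lambda\le K\big(F(t)-F(g(w))\big)=K\big(F(t)-F(\tau)-\xi(w)\big).$$

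Squaring and integrating over these points gives $\lambda^2\le KD$. Now put $w=y$ in (2.13) and compare with (2.11). Since $t=c+\Delta/2$, we obtain (2.12).

*Conclusion.* For $a<s<b$ we have $q\ge c+\Delta_*\mathbf 1\{s>g(w)\}$ and $r=c+\Delta\mathbf 1\{s>t\}$. By (2.10), (2.12), and $\psi(t)\le\ell^2$,

$$T(x)\ge\Delta_*\int\psi(g)\,d\mu'-\Delta\,\psi(t)\ge(2\gamma-K\ell)\,\ell D.$$

Since $\ell\le F(b)-F(a)$, we may choose $b$ so that $K\ell\le\gamma$. Then $T(x)\ge0$. If $T(x)=0$, then $D=0$, so $g=t$ and $\Delta_*=\Delta$. In that case $q\ge r$ for $a<s<b$, and $T(x)=0$ forces equality almost everywhere. ∎

PROOF OF THEOREM 1. By lemma 1, it is enough to show that (2.6) implies that $\mathcal O$ contains a grid. For this we need only find an $x\in\mathcal O$ such that, on $I$, each $\partial_i\Phi_x$ depends on $z_i$ alone. The values which $\nabla\Phi_x$ takes with positive probability then form a product set, and these values are the centers.

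Assume (ii). By lemma 2, almost every $x$ is layered up to each point of $J_1$. Let $a$ be the supremum of the points of $I_1$ up to which almost every $x$ is layered, and suppose that $a\in I_1$. Then almost every $x$ is layered up to $a$. Take $b$ from lemma 3.

By (2.6), the $\pi$-average of $q(s,w)$ equals $\phi_1'(s)$ almost everywhere on $I$. Taking $w\in J_2\times\dots\times J_N$ shows that $r(s)$ has the same average. Thus $\int T\,d\pi=0$, and by lemma 3 almost every $x$ is layered up to $b$. This contradicts the choice of $a$. Hence $\partial_1\Phi_x$ depends only on $z_1$ for almost every $x$. The same argument applies to each coordinate.

If instead $\mathcal O$ is countable, then $\pi$ has an atom $x$. Since $\Phi-\pi\{x\}\Phi_x$ is convex, $\Phi$ fails to be differentiable on every face of $x$. By (2.6), $\Phi$ is differentiable in $I$ outside countably many hyperplanes perpendicular to the axes. So every face of $x$ which meets $I$ is perpendicular to an axis, and by (2.5) the mixed derivatives of $\Phi_x$ vanish on $I$. ∎

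PROOF OF THEOREM 2. Suppose there are optimal grids, with $|A_i|=k_i$, for arbitrarily large $k$. Each $k_i$ tends to infinity, because $V_{k_i}(\mu_i)\le V_k(p_0)\to0$. The set $A_1\times A_2$ must be optimal for $\mu_1\otimes\mu_2$, for otherwise it could be replaced by a better set of the same size. Hence

$$V_{k_1k_2}(\mu_1\otimes\mu_2)\ge V_{k_1}(\mu_1)+V_{k_2}(\mu_2)\ge2\big[V_{k_1}(\mu_1)V_{k_2}(\mu_2)\big]^{1/2}.$$

Multiplying by $k_1k_2$ and using (2.2) gives

$$C_2\prod_{i=1}^2\Big(\int f_i^{1/2}\Big)^2\ge\frac16\prod_{i=1}^2\Big(\int f_i^{1/3}\Big)^{3/2}.$$

By Hölder's inequality, $\int f_i^{1/2}\le(\int f_i^{1/3})^{3/4}$. So $C_2\ge1/6$, which is false. ∎

For theorem 3, and again in section 3, we need one half of (2.2) for a varying measure.

**LEMMA 4.** *Let $\nu_n$ be probability measures which converge weakly to $\nu$ and have bounded moments of order $2+\eta$. If $k_n\to\infty$, then $\limsup k_n^{2/N}V_{k_n}(\nu_n)\le C_NZ(\nu)$.*

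PROOF. Let $U$ be Lebesgue measure on the unit cube. Tile space by cubes of side $1/m$, place in each a scaled copy of a best $j$-point for $U$, and translate the pattern uniformly at random. The unit cube is covered by $(m+1)^N$ tiles. The expected squared distance from any of its points to the nearest center in these tiles is at most $m^{-2}V_j(U)$. Hence $V_{(m+1)^Nj}(\beta)\le m^{-2}V_j(U)$ for every probability measure $\beta$ on the unit cube. Letting first $m$ and then $j$ tend to infinity, we find

$$\limsup_{k\to\infty}\ k^{2/N}\sup_\beta V_k(\beta)\le C_N. \tag{2.14}$$

Now take a large cube $Q$, placed so that all its dyadic subcubes have $\nu$-null boundaries, and divide it into dyadic subcubes $B$ of side $\delta$. Let $0<\theta<1$, and choose positive numbers $a_B$ with sum $1$. Use $\lfloor(1-\theta)a_Bk_n\rfloor$ centers for $B$, and $\lfloor\theta k_n\rfloor$ centers for the complement of $Q$. By (2.14), and by (2.3) with $\eta/2$ in place of $\eta$, the upper limit in the lemma is at most

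$$(1-\theta)^{-2/N}C_N\,\delta^2\sum_B\nu(B)\,a_B^{-2/N}+\theta^{-2/N}\varepsilon(Q),$$

where $\varepsilon(Q)\to0$ as $Q$ increases to $\mathbb R^N$.

The infimum of $\delta^2\sum\nu(B)a_B^{-2/N}$ over the $a_B$ is $(\int_Qf_\delta^\alpha)^{1/\alpha}$, where $f_\delta=\nu(B)/\delta^N$ on $B$. As $\delta\to0$, $f_\delta$ tends almost everywhere to the density of the absolutely continuous part of $\nu$. The functions $f_\delta^\alpha$ are bounded in $L^{1/\alpha}(Q)$, so their integrals converge. Finally let $Q$ increase, and then let $\theta\to0$. ∎

PROOF OF THEOREM 3. By (2.2), the lower limit of the left side of (2.4) is at least $\sup\rho$. The class $\mathcal P$ is weakly compact and has bounded moments of order $2+\eta$. By lemma 4, the upper limit is therefore at most $\rho(p)$ for some $p\in\mathcal P$. This proves (2.4).

Suppose that $\mu_2,\dots,\mu_N$ are uniform, their product being uniform on a set $A$. Let $f$ be the density of the absolutely continuous part of $p\in\mathcal P$. It vanishes off $\mathbb R\times A$, and $\int f(s,w)\,dw\le f_1(s)$. Jensen's inequality gives

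$$\int f(s,w)^\alpha\,dw\le|A|^{1-\alpha}f_1(s)^\alpha=\int f_0(s,w)^\alpha\,dw.$$

Equality for almost all $s$ requires $f=f_0$, that is, $p=p_0$.

Suppose instead that neither $\mu_1$ nor $\mu_2$ is uniform. For $i=1,2$, the function $f_i^{\alpha-1}$ is $\mu_i$-integrable and not $\mu_i$-almost everywhere constant. So there are bounded functions $g_i$ with $\int g_if_i=0$ and $\int g_if_i^\alpha>0$. For small $\varepsilon$, $f=f_0\,[1+\varepsilon g_1(z_1)g_2(z_2)]$ is the density of a member of $\mathcal P$. The derivative of $\int f^\alpha$ at $\varepsilon=0$ is $\alpha\int f_0^\alpha g_1g_2>0$, so $\rho>1$ for small $\varepsilon>0$. ∎

**2.3. Remarks.** No constant factor repairs (1.1) in general. In the plane, spread mass $1-\theta$ uniformly over $[0,\delta]^2$ and mass $\theta$ uniformly over $[1,2]^2$. As $\delta\to0$, we have $Z(p)\to\theta$ and $Z(p_0)\to\theta^2$. Thus $\rho(p)\to1/\theta$.

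Among marginals satisfying (i) and (iii), theorems 2 and 3 disprove the conjecture for all large $k$ except when $N\ge3$ and at least $N-1$ marginals are uniform. In that case theorem 1 disproves it for each large $k$ at which the optimal $k$-points are countable. We have not been able to remove this proviso.

## 3. Applications

**3.1. Shearing a grid.** Theorem 1 gives explicit results because grids are usually unstable. The next lemma is a second-order condition for a minimum (compare Pollard [11]). For a study of symmetric patterns of centers, including grids, see Tarpey [14].

Assume (i), and let $A_1\times\dots\times A_N$ be an optimal grid. Let the points of $A_1$ be $a_1<\dots<a_{k_1}$, with midpoints $t_j$ and cell probabilities $p_j$. Let those of $A_2$ be $b_1<\dots<b_{k_2}$, with midpoints $u_l$ and cells $S_l$. Put

$$\Lambda=\max_{s\ne0}\frac{\sum_jf_1(t_j)(s_{j+1}-s_j)^2/(a_{j+1}-a_j)}{\sum_jp_js_j^2},$$

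$$G(v)=\sum_l\mu_2(S_l)v_l^2-\frac14\sum_lf_2(u_l)(b_{l+1}-b_l)(v_l+v_{l+1})^2.$$

**LEMMA 5.** *For every $v\in\mathbb R^{k_2}$,*

$$\Lambda\sum_lv_l^2\int_{S_l}(y-b_l)^2\,d\mu_2(y)\le G(v). \tag{3.1}$$

PROOF. As in the proof of theorem 2, we may take $N=2$. We use one elementary fact twice. If the costs of two centers at a point $z$ of the line differ by $2\Delta(z-t')$, then moving the boundary between them from $t$ to $t'$ saves $(f(t)+o(1))\,\Delta\,(t'-t)^2$ as $t'\to t$, where $f$ is the density.

Since $A_2$ is unbiased, this shows that moving each $b_l$ to $b_l+\varepsilon v_l$ changes its cost by $\varepsilon^2G(v)+o(\varepsilon^2)$.

Now move $(a_j,b_l)$ to $(a_j,b_l+\varepsilon s_jv_l)$. If the walls $z_1=t_j$ are kept, the cost changes by $\varepsilon^2G(v)\sum p_js_j^2+o(\varepsilon^2)$. At a height $y$ interior to $S_l$, the best position of the $j$-th wall is displaced by

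$$-\varepsilon\,(s_{j+1}-s_j)\,v_l\,(y-b_l)/(a_{j+1}-a_j)+O(\varepsilon^2).$$

By optimality, the total saving from these displacements cannot exceed the preceding change in cost. Divide by $\varepsilon^2$ and apply Fatou's lemma in $y$. ∎

**3.2. Normal marginals.** In this case all but one of the pairs $(N,k)$ can be decided.

**COROLLARY 1.** *Let all the marginals be standard normal. Then (1.1) holds throughout $\mathcal P$ for $k\le2$. It fails for every $k\ge3$, with the possible exception of $N=2$, $k=4$.*

PROOF. For $k\le2$ the optimal centers lie on a line through the origin. A rotation carries this line to an axis, giving an optimal grid.

Now consider any optimal grid, and take $v_l=1$ in (3.1). For the normal density $f$ we have $\mu_2(S_l)b_l=f(u_{l-1})-f(u_l)$, where $u_0=-\infty$ and $u_{k_2}=\infty$. Summation by parts gives

$$G(v)=1-\sum_l\mu_2(S_l)b_l^2=\sum_l\int_{S_l}(y-b_l)^2\,d\mu_2.$$

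Hence $\Lambda\le1$. If $k_1\ge2$, the choice $s=(1,-\varepsilon,0,\dots,0)$ with $\varepsilon>0$ small shows that

$$\Lambda>\frac{f(t_1)}{p_1(a_2-a_1)}=\frac{-a_1}{a_2-a_1}.$$

So $a_2>0$. In the same way $a_{k_1-1}<0$, and therefore $k_1=2$. Thus every $k_i$ is $1$ or $2$.

It remains to exclude $k_1=k_2=2$ when $N\ge3$. Rotate the centers with $z_1>t_1$ through a small angle in the $(z_2,z_3)$-plane. If the wall $z_1=t_1$ is kept, the cost is unchanged. But the two layers are no longer mirror images, so on an open part of the wall one of them is strictly nearer. Moving the wall there lowers the cost, a contradiction. Theorem 1 completes the proof. ∎

The counterexamples are never jointly normal, as a simple and probably familiar argument shows. Write a centered normal vector with covariance $\Sigma$ as $\Sigma^{1/2}X$, with $X$ standard normal. Its $V_k$ is the infimum of $\operatorname{tr}(\Sigma M)$, where $M$ runs over the within-class covariance matrices of $X$ for partitions into $k$ sets. This is a concave function of $\Sigma$, unchanged by reversal of axes. Averaging $\Sigma$ over all reversals gives its diagonal part, and (1.1) follows.

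**3.3. Uniform marginals.** These are the marginals which arise from ranks.

**COROLLARY 2.** *If $N=2$ and both marginals are uniform on $(0,1)$, then (1.1) fails for every $k\notin\{1,2,4,9\}$.*

PROOF. On $\mathbb R^m$, each of the forms $\sum(s_{j+1}-s_j)^2$ and $\sum(s_{j+1}+s_j)^2$ has largest eigenvalue $4\cos^2(\pi/2m)$. Thus $\Lambda=4k_1^2\cos^2(\pi/2k_1)$, and the least value of $G(v)/\sum v_l^2$ is $k_2^{-1}\sin^2(\pi/2k_2)$. Each integral in (3.1) equals $1/(12k_2^3)$. An optimal grid must therefore satisfy

$$k_1\cos\frac{\pi}{2k_1}\le\sqrt3\,k_2\sin\frac{\pi}{2k_2},$$

and the same inequality with the indices exchanged.

The right side is less than $\sqrt3\,\pi/2<2.73$. The left side exceeds $3.6$ when $k_1\ge4$. For $k_1=3$ the left side is $3\sqrt3/2$, which rules out $k_2=1$ and $k_2=2$. So either $k_1,k_2\le2$ or $k_1=k_2=3$. Now apply theorem 1. ∎

**3.4. The scrambled dimension test.** Let $\hat p_n$ be the empirical measure of $n$ independent observations from $p$. A *scrambled* measure $\hat p_n^*$ is obtained by permuting the $n$ values of each coordinate, uniformly and independently. The test makes a fixed number $J\ge1$ of independent scramblings, and rejects independence if $V_k(\hat p_n)$ is less than all $J$ values of $V_k(\hat p_n^*)$. As MacQueen observed, exchangeability makes its level at most $1/(J+1)$.

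We treat the test with optimal partitions, as in the conjecture. The limits below are unaffected if $V_k$ is computed only within a factor $1+o(1)$. We make no claim about partitions produced by a single pass of the $k$-means process.

**THEOREM 4.** (a) *Assume (iii), and let $k=k_n\to\infty$ with $k_n/n\to0$. For each $p\in\mathcal P$,*

$$V_k(\hat p_n)/V_k(\hat p_n^*)\to\rho(p)\quad\text{in probability}.$$

*If at most one marginal is not uniform, the power tends to $1$ against every $p\ne p_0$ in $\mathcal P$. Otherwise it tends to $0$ against some $p\ne p_0$ in $\mathcal P$.*

(b) *Assume (i) and (ii), and fix a $k$ for which no grid is optimal. Then the power tends to $0$ against some $p\ne p_0$ in $\mathcal P$.*

We first prove a lower bound to go with lemma 4.

**LEMMA 6.** *Let $\nu$ be a probability measure with a moment of order $2+\eta$, let $\nu_n$ be random probability measures, and let $k=k_n\to\infty$. Suppose that, for every cube $Q$ and every $L>0$, the division of $Q$ into $m^N$ equal half-open cubes $B$, with $m=\lceil Lk^{1/N}\rceil$, satisfies*

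$$\sum_B|\nu_n(B)-\nu(B)|\to0\quad\text{in probability}. \tag{3.2}$$

*Then $k^{2/N}V_k(\nu_n)\ge C_NZ(\nu)-o_P(1)$.*

PROOF. To a best $k$-point for $\nu_n$ add a cubic lattice of at most $\theta k$ points in $Q$. For large $n$, the distance $d$ to the enlarged set is at most $Mk^{-1/N}$ on $Q$, where $M$ depends only on $\theta$ and $Q$. On $Q$, the function $k^{2/N}d^2$ is then at most $M^2$, and it varies by at most $2M\operatorname{diam}(Q)/L$ on each $B$. Hence

$$k^{2/N}V_k(\nu_n)\ge k^{2/N}V_{\lfloor(1+\theta)k\rfloor}(\nu|_Q)-M^2\sum_B|\nu_n(B)-\nu(B)|-\frac{2M\operatorname{diam}(Q)}L.$$

By (2.2), the first term on the right tends to $(1+\theta)^{-2/N}C_NZ(\nu|_Q)$. Let $L\to\infty$, then let $\theta\to0$ and let $Q$ increase. ∎

PROOF OF THEOREM 4. The variance of $\hat p_n(B)$ is at most $p(B)/n$. By the Cauchy–Schwarz inequality,

$$E\sum_B|\hat p_n(B)-p(B)|\le(m^N/n)^{1/2}.$$

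Next let $\tilde p_n$ be the product of the empirical marginals $\hat\mu_i$. Given the sample, each scrambled point falls in $B=\prod B_i$ with probability $\tilde p_n(B)$. With $n_i=n\hat\mu_i(B_i)$, two specified points both do so with probability

$$\prod_i\frac{n_i(n_i-1)}{n(n-1)}\le\tilde p_n(B)^2.$$

The conditional variance of $\hat p_n^*(B)$ is thus at most $\tilde p_n(B)/n$. Comparing $\tilde p_n$ with $p_0$ one factor at a time, we get

$$E\sum_B|\hat p_n^*(B)-p_0(B)|\le\Big(\frac{m^N}n\Big)^{1/2}+\sum_{i=1}^NE\sum_{B_i}|\hat\mu_i(B_i)-\mu_i(B_i)|. \tag{3.3}$$

The last term is at most $N(m/n)^{1/2}$. In particular, $\hat p_n\to p$ and $\hat p_n^*\to p_0$ weakly, in probability.

In case (a) we have $m^N/n\to0$, so (3.2) holds for both sequences. Their moments of order $2+\eta$ are almost surely bounded, since both have marginals $\hat\mu_i$. Apply lemma 6, and apply lemma 4 along almost surely convergent subsequences. We obtain

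$$k^{2/N}V_k(\hat p_n)\to C_NZ(p),\qquad k^{2/N}V_k(\hat p_n^*)\to C_NZ(p_0)$$

in probability. The assertions about power now follow from theorem 3.

In case (b) the second moments converge as well, so both sequences converge in quadratic Wasserstein distance. The function $V_k^{1/2}$ is $1$-Lipschitz for that distance (see [12]). Thus $V_k(\hat p_n)\to V_k(p)$ and $V_k(\hat p_n^*)\to V_k(p_0)$ in probability. Take $p$ from theorem 1. ∎

**3.5. Scrambling ranks.** Theorem 4 indicates how to repair the test. Replace each coordinate of each observation by its rank divided by $n$, breaking ties independently at random, and proceed as before. The level is still at most $1/(J+1)$. Let $F_p$ be the joint distribution function of $p$, and $F_1,\dots,F_N$ its marginal distribution functions.

**THEOREM 5.** *Let $k_n\to\infty$ and $k_n/n\to0$. For every $\varepsilon>0$, the power of the rank test tends to $1$ uniformly over all probability measures $p$ on $\mathbb R^N$ with*

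$$\sup_z\Big|F_p(z)-\prod_iF_i(z_i)\Big|\ge\varepsilon.$$

*In particular, the test is consistent against every dependent distribution.*

PROOF. Write $\|\nu-\nu'\|$ for the uniform distance between distribution functions, and $U$ for Lebesgue measure on the unit cube. We claim that there is a $\theta<1$ such that, for all large $k$ and all probability measures $\nu$ on the cube,

$$\|\nu-U\|\ge\varepsilon/2\quad\text{implies}\quad k^{2/N}V_k(\nu)\le\theta C_N. \tag{3.4}$$

Otherwise, by compactness and lemma 4, a sequence of measures with $\|\nu-U\|\ge\varepsilon/2$ would converge weakly to a measure with $Z\ge1$. By Jensen's inequality the only such measure on the cube is $U$. But weak convergence to $U$ implies uniform convergence of distribution functions, a contradiction.

For an observation $z$, put $u_i=F_i(z_i-)+\zeta_i\,\mu_i\{z_i\}$, where the $\zeta_i$ are the independent uniform variables used to break ties. The law $\kappa$ of $u$ has uniform marginals, and $F_p(z)=F_\kappa(F_1(z_1),\dots,F_N(z_N))$; see [13]. Hence $\|\kappa-U\|\ge\varepsilon$.

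Let $\hat\kappa_n$ be the empirical measure of the vectors $u$. The normalized rank of $z_i$ is the $i$-th empirical marginal distribution function of $\hat\kappa_n$ evaluated at $u_i$, so it differs from $u_i$ by at most $\|\hat\kappa_n-\kappa\|$. Since $F_\kappa$ is $1$-Lipschitz in each variable, the empirical measure $\nu_n$ of the rank vectors satisfies

$$\|\nu_n-\kappa\|\le(N+1)\,\|\hat\kappa_n-\kappa\|.$$

The right side tends to zero in probability, uniformly in $\kappa$, by the uniform Glivenko–Cantelli theorem for orthants. By (3.4), $k^{2/N}V_k(\nu_n)\le\theta C_N$ with probability tending uniformly to $1$.

The law of a scrambled rank measure $\nu_n^*$ does not depend on $p$. It satisfies (3.3) with $p_0=U$, the last term now being at most $Nm/n$. Lemma 6 gives $k^{2/N}V_k(\nu_n^*)\ge C_N-o_P(1)$, and the theorem follows. ∎

## 4. General metric spaces

Definition (2.1) makes sense in any metric space, and with enough symmetry the conjecture becomes true. Let a compact group act continuously by isometries, let $p_0$ be the invariant probability measure on one orbit, and let $p$ be any probability measure on that orbit. Averaging with respect to Haar measure gives, for every $k$-point $x$,

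$$V_k(p)\le\int W(gx,p)\,dg=W(x,p_0). \tag{4.1}$$

Thus (1.1) holds for every $k$ on a product of circles with uniform marginals. It also holds for binary sequences with fair marginals, under either Hamming or Euclidean distance.

These examples show what theorem 1 depends on. For two fair bits in the Euclidean plane, three centers achieve within-class variance $1/8$, while no grid of three points does better than $1/4$. So the theorem does not extend to arbitrary discrete marginals. On a product of circles, the translates of any optimal $k$-point form a mixture with constant mean loss, in which all oblique faces cancel. Such a space has no corner from which lemma 2 could start.
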